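# Data compression for all Lipschitz convex functions at once

Claude

*Autonomous unpublished manuscript*

**Abstract:** Different convex functions lead to different optimal partitions of a distribution. We show that a single classification can serve all Lipschitz convex functions almost as well as a tailored partition serves the hardest of them. Let $P$ be a distribution with finite first moment on a finite-dimensional normed space. Suppose that every 1-Lipschitz convex function $f$ has a partition of size $m$ which loses at most $\varepsilon$ of $f$-information. Then for $0<\alpha\le1$ there is one randomized partition of size $\lceil(2/\alpha)^Cm^{1+\alpha}\rceil$ which loses at most $C\alpha^{-1}\log(2/\alpha)\,\varepsilon$ for all these functions. The constant $C$ is absolute. If hyperplanes are null sets, a partition into convex polyhedra does the same up to an arbitrarily small error. Examples in the $\ell_1$-norm show that a factor of order $1/\alpha$ is necessary. The upper bound also holds for approximate sufficiency in dominated statistical experiments. The proofs rest on a minorization theorem for Markov matrices with bounded densities.

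*AMS subject classifications:* 62H30, 62B15, 60J10.

*Key words and phrases:* classification, information in a partition, minimax theorem, deficiency, Doeblin condition, small sets.

## 1 Introduction

### 1.1 Some background

Data are usually compressed before it is known what they will be used for. Yet a compression method is usually defined by optimizing one particular criterion.

Pötzelberger and Strasser, [13], attach such a criterion, the $f$-information, to every convex function $f$. Their theory contains minimum variance clustering, Kohonen's method and several robust procedures. Its smooth case is now known as Bregman clustering (Banerjee et al., [1]). They locate the statistical meaning of the criterion in the comparison of experiments. There a convex function represents a decision problem, and a compression is good if it is good for all decision problems together.

This paper is concerned with the gap between the two viewpoints. If every single purpose can be served by a small partition, can all purposes be served by the same small partition?

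### 1.2 How the problem arises

Let $\|\cdot\|$ be any norm on $\mathbb R^d$, and let $\mathcal F$ be the set of convex functions with $|f(x)-f(y)|\le\|x-y\|$. Let $X$ have distribution $P$, where $E\|X\|<\infty$.

A *randomized partition* of size $m$ is a family $\varphi=(\varphi_1,\dots,\varphi_m)$ of nonnegative measurable functions with sum one. Indicator functions give an ordinary partition $\mathcal B$. Empty classes are allowed and are omitted from sums. The classes have masses $q_j=E\varphi_j(X)$ and means $c_j=E(X\varphi_j(X))/q_j$. The $f$-information and the loss are
$$I_f(\varphi)=\sum_jq_jf(c_j),\qquad L_f(\varphi)=Ef(X)-I_f(\varphi)\ge0 .$$

**(1.1) PROBLEM A:** *(The function is announced first.) Determine*
$$\lambda_m:=\sup_{f\in\mathcal F}\ \inf_{|\mathcal B|=m}L_f(\mathcal B).$$

**(1.2) PROBLEM B:** *(The partition is chosen first.) Determine*
$$\delta_m:=\inf_{|\varphi|=m}\ \sup_{f\in\mathcal F}L_f(\varphi),\qquad \delta^\circ_m:=\inf_{|\mathcal B|=m}\ \sup_{f\in\mathcal F}L_f(\mathcal B).$$

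The inner optimization in Problem A is the subject of [13]. By Theorem (2.12) of that paper,
$$\sup_{|\mathcal B|=m}I_f(\mathcal B)=\sup\Big\{E\max_{j\le m}\ell_j(X):\ \ell_j\text{ affine},\ \ell_j\le f\Big\}.\tag{1.3}$$
Taking support functions at the means shows that the right side also bounds $I_f(\varphi)$. Hence $\lambda_m\le\delta_m\le\delta_m^\circ$. We look for a converse.

For Euclidean data in the unit ball, the minimum variance partition gives $\delta_m\le\sqrt{2\lambda_m}$. This loses a square root and says nothing about other norms. The minimax theorem gives a lottery over partitions whose expected loss is small for every $f$. But a class label is useless without the outcome of the lottery, and the minimax theorem does not control the cost of storing that outcome.

### 1.3 Comments on earlier work

Exact preservation of all Bayes risks amounts to sufficiency (see de Heide, [2]). The approximate notion is due to Le Cam, [9]. Pötzelberger, [12], characterizes the quantizations of a given size which are maximal in the convex order. Hayashi and Tan, [6], find the asymptotic size of approximately sufficient statistics in regular parametric models.

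Two recent papers are closest to our question. Harbuzova, Ordentlich and Polyanskiy, [5], obtain for a Gaussian source one codebook which is nearly optimal for every quadratic criterion. Their partition still depends on the criterion. Hu et al., [7], obtain one partition for a whole class of Boolean prediction tasks, with a size controlled by the dual VC dimension. They too have to remove the lottery produced by the minimax theorem. The classical device for this purpose (Newman, [10]) has a cost which grows with the number of tasks.

We know of no earlier result which bounds Problem B by a constant multiple of Problem A for every distribution, without reference to a dimension.

### 1.4 Overview of the results

The main result is the universality theorem (2.3). In terms of $b=\log_2m$ it reads as follows. If $b$ bits suffice for each $f\in\mathcal F$ separately, then $(1+\alpha)b+O(\log(2/\alpha))$ bits of a randomized partition suffice for all of them together, and the loss grows by a factor depending only on $\alpha$. Theorem (2.4) shows that, over all norms, our factor is optimal up to $\log(2/\alpha)$. Theorem (2.5) gives the upper bound for statistical experiments. Both upper bounds follow from the minorization theorem (2.7).

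**Some remarks on scope.** These are existence theorems, and they make no claim about the fixpoint algorithm of [13]. For general $P$, our bound for ordinary partitions needs more classes than the bound for randomized ones. We do not know whether this is necessary, whether the logarithmic gap can be closed, or whether the Euclidean norm allows a better factor.

### 1.5 The organization of the paper

Section 2 states the theorems. Section 3 discusses examples, including the one behind the lower bound. The proofs follow in section 4, and section 5 lists the standard tools.

## 2 Detailed results

Logarithms are natural. For an integer $m\ge1$ and $0<\alpha\le1$ put
$$M=\big\lceil(2/\alpha)^C\,m^{1+\alpha}\big\rceil,\qquad\Lambda=\frac C\alpha\log\frac2\alpha ,\tag{2.1}$$
where $C$ is a sufficiently large absolute constant.

### 2.1 The basic theorems

**(2.2) DEFINITION** *A segmentation is a partition obtained from affine functions $\ell_1,\dots,\ell_k$ by assigning $x$ to the least index $j$ which maximizes $\ell_j(x)$.*

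Its classes are convex polyhedra. Partitions of this kind solve the optimization problem of [13].

**(2.3) THEOREM** *(Universality theorem) For every dimension $d$, every norm and every $P$ with finite first moment the following hold.*

1. *$\delta_M\le\Lambda\lambda_m$, and the infimum defining $\delta_M$ is attained.*
2. *If all hyperplanes are $P$-null, then $\delta_M^\circ=\delta_M$, and the infimum defining $\delta^\circ_M$ may be restricted to segmentations.*
3. *For arbitrary $P$ we have $\delta^\circ_{M'}\le3\Lambda\lambda_m$, where $M'=M\,(1+\min\{M,d+1\})$.*

There is no additive error term, so the bounds remain effective however small $\lambda_m$ is. Part 3 covers ordinary partitions of data sets.

One might hope for $\delta_{Cm}\le C\lambda_m$ with an absolute constant. This is false.

**(2.4) THEOREM** *(Lower bound) Let $0<\alpha\le1/12$ and $C_0>0$. There are a dimension $d$, an empirical distribution on the unit simplex of $\mathbb R^d$, and integers $m$ and $k\ge C_0m^{1+\alpha}$ such that, for the $\ell_1$-norm,*
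$$\lambda_m\le72\,\alpha,\qquad\delta_k\ge1/6 .$$

Thus $\Lambda$ cannot be replaced by anything smaller than $1/(432\alpha)$.

### 2.2 Statistical experiments

Let $(P_\theta)_{\theta\in\Theta}$ be probability measures on a measurable space, dominated by a $\sigma$-finite measure. The set $\Theta$ is arbitrary. A *decision problem* consists of a finitely supported prior, a finite set of actions and a loss function with values in $[0,1]$.

The *regret* of a randomized partition of the sample space is the increase of the Bayes risk when only the class label is observed. The supremum of the regrets is the deficiency of the compressed experiment in the sense of Le Cam, [9], normalized as a total variation distance.

**(2.5) THEOREM** *(Sufficiency theorem) Suppose that for each decision problem there is a partition of size $m$ with regret at most $\varepsilon$. Then there is a randomized partition of size $M$ whose regret is at most $\Lambda\varepsilon$ in every decision problem.*

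### 2.3 The minorization method

Let $S$ be a finite set. A Markov matrix is a nonnegative matrix with row sums one. Inequalities between matrices are entrywise. For a map $\nu$ from $S$ to a normed space write
$$\|\nu\|_1=\sum_x\|\nu(x)\|,\qquad(\nu K)(z)=\sum_x\nu(x)K(x,z).$$

**(2.6) DEFINITION** *A Markov matrix $K$ on $S$ is $m$-bounded if there is a measure $\mu$ with $\mu(S)\le m$ and $K(x,z)\le\mu(z)$ for all $x,z$.*

**(2.7) THEOREM** *(Minorization theorem) Let $K$ be $m$-bounded. There are Markov matrices $\Phi$ from $S$ to $\{1,\dots,M\}$, and $V,D$ from $\{1,\dots,M\}$ to $S$, with the following properties.*

1. *$K^k\ge\Phi V/128$ for some positive integer $k\le\Lambda/128$.*
2. *$\|\nu-\nu\Phi D\|_1\le\Lambda\|\nu-\nu K\|_1$ for every map $\nu$ from $S$ to any normed space.*

Compressing by a lottery over partitions of size $m$ and then reconstructing the data is an $m$-bounded transition. It changes the data very little in the relevant sense, so it may be repeated. Part 1 says that after a bounded number of repetitions, a fixed fraction of the transition passes through only $M$ states. Part 2 recovers the remaining fraction.

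Definition (2.6) is a form of Doeblin's condition. Kendall and Montana, [8], show that a two-step transition density is a countable sum of nonnegative product functions. The point of part 1 is that the number of terms is nearly linear in $m$, while the number of steps is independent of both $m$ and $S$.

Several familiar ideas enter the proof. The geometric series behind part 2 comes from regeneration theory (Nummelin, [11]). The random selection in Lemma (4.5) goes back to Wyner, [15], and the extra steps used there resemble path counting in the Balog–Szemerédi–Gowers theorem. The main step is Lemma (4.1).

## 3 Examples

**(3.1) EXAMPLE** For the Euclidean norm, $\mathcal F$ contains all the robust criteria proposed in [13]. These are $\|x\|$, $\sqrt{1+\|x\|^2}-1$, Huber's function and $2\log\cosh(\|x\|/2)$, together with their rescalings $f(tx)/t$. Theorem (2.3) gives a guarantee which requires no choice of shape or scale.

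**(3.2) EXAMPLE** The benchmark $\lambda_m$ cannot be replaced by the optimal loss of each individual function. Let $P$ be uniform on $[0,1]$ and $f_t(x)=|x-t|$. Each $f_t$ has a lossless partition of size two. But $\int_0^1f_t\,dt$ is strictly convex on $[0,1]$, so every finite randomized partition has positive loss for some $f_t$.

**(3.3) EXAMPLE** Let $T\ge2$, and let $S$ be the vertex set of a $q$-regular graph of girth at least $4T+2$. Every ball of radius $2T$ then induces a tree. Put $d=|S|$, and let $K$ be the transition matrix of simple random walk. Define probability vectors
$$\xi_x=\frac1T\sum_{t=0}^{T-1}K^t(x,\cdot)\in\mathbb R^S,\qquad x\in S .$$
Let $P$ be their empirical distribution, and use the $\ell_1$-norm.

**(3.4) DISCUSSION** We show that $\lambda_m\le6/T$ for $m=\lceil(d/q)\log T\rceil$.

Let $f\in\mathcal F$, and let $\ell_z$ be a support function at $\xi_z$. On the simplex, $0\le f-\ell_z\le4$. Draw $z_1,\dots,z_m$ independently and uniformly from $S$. A given vertex $x$ has no neighbour in this list with probability $(1-q/d)^m\le1/T$. Otherwise its first neighbour in the list has law $K(x,\cdot)$. Since $K$ is symmetric, the expectation of $\int(f-\max_j\ell_{z_j})\,dP$ is at most
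$$\frac4T+\frac1d\sum_{x,z}K(x,z)(f-\ell_z)(\xi_x)=\frac4T+\frac1d\sum_z\Big(\ell_z(\xi_z)-\ell_z\Big(\sum_xK(z,x)\xi_x\Big)\Big).$$
The two arguments of $\ell_z$ differ by a row of $(\mathrm{Id}-K^T)/T$, whose norm is at most $2/T$. The claim follows from (1.3).

**(3.5) DISCUSSION** We show that $\delta_k\ge1/6$ for $k\le d/(6T)$.

For $R\subseteq S$ let $A_R(z)$ be the set of endpoints of walks from $z$ which have length at most $T$ and contain no vertex of $R$. We claim that every probability vector $c$ on $S$ has a vertex $v$ with
$$c(A_{\{v\}}(z))\le2/3\quad\text{for all }z.$$

Let $B$ be a ball of radius $T$ of maximal mass $a=c(B)$. The concentric ball of radius $2T$ is a tree. By (5.4) it has a vertex $v$ whose removal leaves components of mass at most $a/2$ under $c|_B$. A walk of length at most $T$ ending in $B$ stays in this tree. Hence $A_{\{v\}}(z)\cap B$ lies in one component, and $c(A_{\{v\}}(z))\le a/2+1-a$. By maximality this mass is also at most $a$. The smaller of the two bounds is at most $2/3$.

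Given $\varphi$ of size $k$, choose such a vertex for each class mean, and let $R$ be the set of these vertices. The function $f(\xi)=\max_z\xi(A_R(z))$ belongs to $\mathcal F$ and has $I_f(\varphi)\le2/3$. The stationary walk meets $R$ at one of the times $0,\dots,T-1$ with probability at most $Tk/d$. Therefore
$$Ef(X)\ge\frac1d\sum_x\xi_x(A_R(x))\ge1-\frac{Tk}d\ge\frac56 .$$

## 4 Proofs

We begin with the minorization theorem. Let $K$ be $m$-bounded, let $n\ge1$, and put
$$T=2^n,\qquad G=K^{T+2},\qquad N=e^{14}(4\log m+8)^4\,m^{1+(6n+1)/(T-1)}.$$
A *block* is a matrix $u\otimes v=(u(x)v(z))_{x,z}$ with $u,v\ge0$ and $u\otimes v\le G$. The convex hull $\mathcal C$ of all blocks is compact and contains $0$.

**(4.1) LEMMA** *There is a matrix $H\in TN\,\mathcal C$ with $H\le G$ whose row sums are all at least $1/4$.*

**Proof:** The set $\{H\in TN\mathcal C:H\le G\}$ is compact and convex. By the minimax theorem and continuity, it suffices to find, for each strictly positive probability vector $\pi$, a member with $\sum_{x,z}\pi(x)H(x,z)\ge1/4$.

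*Step 1. Information densities.* Let $X_{-1},X_0,\dots,X_{T+1}$ be the Markov chain with initial law $\pi$ and transition matrix $K$. Let $p_t$ be the law of $X_t$. For $s<t$ put
$$i_{s,t}(x,y)=\log\frac{K^{t-s}(x,y)}{p_t(y)},\qquad i_{s,t}=i_{s,t}(X_s,X_t).$$
Since $K^{t-s}(x,y)\le\mu(y)$, we have $Ee^{i_{s,t}}\le m$. Also $Ee^{-i_{s,t}}\le1$, so $0\le Ei_{s,t}\le\log m$. For $0\le s<t\le T$,
$$E\exp(i_{-1,t}-i_{-1,s})\le1,\qquad E\exp(i_{s,T+1}-i_{t,T+1})\le1 .\tag{4.2}$$
Indeed, by the Markov property the integrands are the likelihood ratios
$$\frac{\Pr(X_{-1}|X_t)}{\Pr(X_{-1}|X_s,X_t)}\quad\text{and}\quad\frac{\Pr(X_{T+1}|X_s)}{\Pr(X_{T+1}|X_s,X_t)}.$$
In particular $Ei_{-1,t}$ is nonincreasing and $Ei_{t,T+1}$ is nondecreasing in $t$.

*Step 2. A lower bound of product form.* Let $J=[s,t]$ be one of the $T-1$ dyadic subintervals of $[0,T]$ of length at least two, and let $r$ be its midpoint. Put
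$$\kappa_J=i_{s,r}+i_{r,t}-i_{s,t}=\log\frac{\Pr(X_r|X_s,X_t)}{p_r(X_r)},\qquad W_J=(X_s,X_t,\lceil\kappa_J\rceil).$$
Fix a possible value $\omega=(y,y',l)$ of $W_J$. Quantities indexed by $\omega$ also depend on $J$. Given $W_J=\omega$, the variables $X_{-1},X_r,X_{T+1}$ are independent. Let $q_\omega$ be the conditional law of $X_r$. For conditionally possible values $x$ of $X_{-1}$ and $z$ of $X_{T+1}$, define the finite numbers
$$\begin{aligned}a_\omega(x)&=i_{-1,s}(x,y)-\sum_\xi q_\omega(\xi)\,i_{-1,r}(x,\xi),\\ b_\omega(z)&=i_{t,T+1}(y',z)-\sum_\xi q_\omega(\xi)\,i_{r,T+1}(\xi,z),\\ \Delta_\omega&=\sum_\xi q_\omega(\xi)\log\frac{q_\omega(\xi)}{p_r(\xi)} .\end{aligned}$$
Restrict the sum $G(x,z)=\sum_\xi K^{r+1}(x,\xi)K^{T+1-r}(\xi,z)$ to the support of $q_\omega$. Jensen's inequality with weights $q_\omega$ gives
$$G(x,z)\ge\frac{K^{s+1}(x,y)}{p_s(y)}\,K^{T+1-t}(y',z)\,e^{-a_\omega(x)-b_\omega(z)-\Delta_\omega}.\tag{4.3}$$

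*Step 3. The exponent is small for some interval.* Let $a_J,b_J,\Delta_J$ be these quantities evaluated along the chain. Put $\beta_\omega=2E(b_J^+|W_J=\omega)$ and $\beta_J=\beta_{W_J}$. By conditional independence,
$$a_J=E(i_{-1,s}-i_{-1,r}\,|\,X_{-1},W_J),\qquad b_J=E(i_{t,T+1}-i_{r,T+1}\,|\,X_{T+1},W_J).$$
Hence (4.2) and Jensen's inequality give $Ee^{-a_J}\le1$ and $Ee^{-b_J}\le1$. Since $x^+\le e^x$, the negative parts of $a_J$ and $b_J$ have mean at most one. For each of the $n$ possible lengths the intervals do not overlap. The monotonicity from Step 1 therefore yields
$$\sum_JE(a_J^++\beta_J)\le3n\log m+3(T-1).\tag{4.4}$$

Let $\rho_\omega=\Pr(\lceil\kappa_J\rceil=l\,|\,X_s=y,X_t=y')$ and $\rho_J=\rho_{W_J}$. Then $q_\omega\le e^lp_r/\rho_\omega$, so that
$$\Delta_J\le\kappa_J+1+\log(1/\rho_J).$$
From $E\kappa_J\le2\log m$ and $Ee^{-\kappa_J}\le1$ we get $E|\lceil\kappa_J\rceil|\le2\log m+3$. The mean of $\log(1/\rho_J)$ is a conditional entropy of $\lceil\kappa_J\rceil$. By (5.2) it is at most $h:=2\log(4\log m+8)$.

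The sum of the $\kappa_J$ telescopes over the dyadic tree:
$$\sum_J\kappa_J=\sum_{j=0}^{T-1}i_{j,j+1}-i_{0,T}.$$
Consequently $\sum_J(a_J+\beta_J+\Delta_J)\le T\log m+\Gamma$, where
$$\Gamma=\sum_J\big(a_J^++\beta_J+1+\log(1/\rho_J)\big)+\sum_{j=0}^{T-1}(i_{j,j+1}-\log m)^++(-i_{0,T})^+\ge0 .$$
Each of the last $T+1$ terms has mean at most one. With (4.4) and $T+1\le3(T-1)$ we obtain
$$E\Gamma\le3n\log m+(T-1)(7+h).$$
Call $J$ *good* if $a_J+\beta_J+\Delta_J\le\log N$. Our choice of $N$ gives $T\log m+2E\Gamma\le(T-1)\log N$. By Markov's inequality, a good interval exists with probability at least $1/2$.

*Step 4. The blocks.* Order the intervals by their right endpoints, breaking ties in a fixed way. Let $\Omega_J$ be the event that $J$ is the first good interval. These events are disjoint, and $\Omega_{[s,t]}$ depends only on $X_{-1},\dots,X_t$. Define
$$u_\omega(x)=\frac{\Pr(\Omega_J,\,W_J=\omega\,|\,X_{-1}=x)}{N\Pr(W_J=\omega)},\qquad v_\omega(z)=K^{T+1-t}(y',z)\,1\{b_\omega(z)\le\beta_\omega\}.$$
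Dropping $\Omega_J$ shows that $u_\omega(x)\le K^{s+1}(x,y)/(Np_s(y))$. If $u_\omega(x)v_\omega(z)>0$, then $a_\omega(x)+b_\omega(z)+\Delta_\omega\le\log N$. Hence $u_\omega\otimes v_\omega$ is a block by (4.3), and
$$H:=\sum_J\sum_\omega N\Pr(W_J=\omega)\,u_\omega\otimes v_\omega\in TN\,\mathcal C .$$
By the Markov property at the right endpoint of each $J$,
$$H(x,z)=\sum_J\Pr(\Omega_J,\ b_J\le\beta_J,\ X_{T+1}=z\,|\,X_{-1}=x)\le G(x,z).$$
Every $v_\omega$ has mass at least $1/2$ by Markov's inequality. Thus $\sum_{x,z}\pi(x)H(x,z)\ge\frac12\sum_J\Pr(\Omega_J)\ge\frac14$. □

The next lemma passes from a bound on the total weight of the blocks to a bound on their number. A union bound over the entries would bring in $|S|$. We avoid it by adding one step of the chain at each end.

**(4.5) LEMMA** *Let $N'=TN$ and $\tau=1/(64mN')$. For every integer $M\ge32N'\log(1/\tau)$ there are Markov matrices $\Phi$ from $S$ to $\{1,\dots,M\}$ and $V$ from $\{1,\dots,M\}$ to $S$ such that $K^{T+4}\ge\Phi V/128$.*

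**Proof:** Write the matrix of Lemma (4.1) as $H=N'\,EB$ with a random block $B$. Take independent copies $B_1,\dots,B_M$, and put $\sigma=M/N'$ and $\hat H=\sigma^{-1}\sum_jB_j$. Consider
$$\eta_1=\sum_{x,z}\mu(x)\big(\hat H(x,z)-3G(x,z)\big)^+,\qquad\eta_2=\mu\Big\{x:\sum_z\hat H(x,z)<\tfrac18\Big\}.$$
Apply (5.3) to the variables $B_j(x,z)/G(x,z)$, where $G(x,z)>0$, and to the row sums of the $B_j$. This gives
$$E\eta_1\le me^{-\sigma}\le\tau^2/64,\qquad E\eta_2\le me^{-\sigma/32}\le1/64 .$$
Fix an outcome with $\eta_1\le\tau^2$ and $\eta_2\le1/2$. Put $G'=KGK=K^{T+4}$. Since every row of $K$ is bounded by $\mu$,
$$(K\hat HK)(x,z)\le3G'(x,z)+\tau^2\mu(z),\qquad\sum_z(K\hat HK)(x,z)\ge\tfrac1{16}.$$

Write $KB_jK=u_j\otimes v_j$ with a probability vector $v_j$. Then $u_j\otimes v_j\le G'$, and so $u_j\le1$. Define
$$\tilde H=\sigma^{-1}\sum_j(u_j-\tau)^+\otimes(v_j-\tau\mu)^+ .$$
Each product loses at most $\tau+\tau m\le2\tau m$ from any row sum. Hence the row sums of $\tilde H$ are at least $1/16-2\tau mN'=1/32$.

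If $\tilde H(x,z)>0$, then $G'(x,z)\ge u_j(x)v_j(z)\ge\tau^2\mu(z)$ for some $j$. It follows that $\tilde H\le4G'$ everywhere. Let $V(j,\cdot)$ be $(v_j-\tau\mu)^+$ normalized to mass one. Dividing each row of $\tilde H$ by its sum gives a matrix $\Phi V$ with $\Phi$ Markov, and $\Phi V\le32\tilde H\le128\,G'$. □

**Proof:** (of the Minorization theorem (2.7)) Take the least $n$ with $(6n+1)/(2^n-1)\le\alpha/2$. Then $T=O(\alpha^{-1}\log(2/\alpha))$. The number of states required in Lemma (4.5) is
$$O\big(T^2(1+\log m)^5m^{1+\alpha/2}\big).$$
Since $(1+\log m)^5\le(10/\alpha)^5m^{\alpha/2}$, part 1 holds with $k=T+4$ and a suitable $C$.

The matrix $Q=K^k-\Phi V/128$ is nonnegative with row sums $127/128$. Therefore $(\mathrm{Id}-Q)^{-1}=\sum_{j\ge0}Q^j$ has row sums $128$, and
$$D=\tfrac1{128}V(\mathrm{Id}-Q)^{-1}$$
is a Markov matrix. Moreover
$$\mathrm{Id}-\Phi D=(\mathrm{Id}-K^k)(\mathrm{Id}-Q)^{-1}=(\mathrm{Id}-K)U,\qquad U=\sum_{j=0}^{k-1}K^j\,(\mathrm{Id}-Q)^{-1}.$$
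The matrix $U$ is nonnegative with row sums $128k\le\Lambda$. Part 2 follows from the triangle inequality. □

We turn to partitions. Let $w$ be a probability distribution on the partitions of size $m$ of a finite set $S$. Draw $\mathcal B$ from $w$ independently of the observation $x$, and record $Y=(\mathcal B,B)$, where $B$ is the class containing $x$. For any Markov matrix $\gamma$ from the values of $Y$ to $S$, the matrix
$$K(x,z)=\sum_{\mathcal B}w_{\mathcal B}\sum_{B\in\mathcal B}1_B(x)\,\gamma\big((\mathcal B,B),z\big)\tag{4.6}$$
is $m$-bounded. To see this, omit the factor $1_B(x)$.

The coupling in the next proof is an instance of barycentric transport duality (Gozlan, Roberto, Samson and Tetali, [4]).

**(4.7) LEMMA** *Let $P$ have finite support $S$, and put $\nu(x)=P(x)\,x$. There is an $m$-bounded matrix $K$ with $PK=P$ and $\|\nu-\nu K\|_1\le\lambda_m$.*

**Proof:** The vectors $(L_f(\mathcal B))_{\mathcal B}$, $f\in\mathcal F$, form a convex set. By (5.1) there is a $w$ with $\sum_{\mathcal B}w_{\mathcal B}L_f(\mathcal B)\le\lambda_m$ for all $f\in\mathcal F$. With $c_Y=E(X|Y)$ this says that
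$$Ef(X)-Ef(c_Y)\le\lambda_m,\qquad f\in\mathcal F .$$

Consider the couplings of $Y$ with a variable $Z$ of law $P$, and the maps $a$ from $S$ to the dual unit ball. By the minimax theorem,
$$\min_{\text{couplings}}E\|Z-E(c_Y|Z)\|=\max_a\Big(E\,a(Z)'Z-\max_{\text{couplings}}E\,a(Z)'c_Y\Big).$$
Fix $a$. By linear programming duality the inner maximum equals $Eg(Z)+Ef(c_Y)$ for some $g:S\to\mathbb R$, where $f(x)=\max_z(a(z)'x-g(z))$. This $f$ belongs to $\mathcal F$, and $a(z)'z-g(z)\le f(z)$. Hence the right side is at most $\lambda_m$.

Take an optimal coupling, let $\gamma$ be the conditional law of $Z$ given $Y$, and define $K$ by (4.6). Then $PK=P$ and $(\nu K)(z)=P(z)E(c_Y|Z=z)$, which proves the lemma. □

The following lemma is closely related to the description of admissible quantizations in [12]. We include a proof of the form needed here.

**(4.8) LEMMA** *The infimum defining $\delta_M$ is attained. If hyperplanes are $P$-null, then for every $\varphi$ of size $M$ and every $\eta>0$ there is a segmentation $\mathcal B$ of size $M$ with $I_f(\mathcal B)\ge I_f(\varphi)-\eta$ for all $f\in\mathcal F$.*

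**Proof:** The moment vectors $(q_j,v_j)_{j\le M}=(E\psi_j(X),E(X\psi_j(X)))_{j\le M}$ of randomized partitions $\psi$ form a convex set $\mathcal M$. It is compact, by weak* compactness in $L^\infty(P)$. We may assume $f(0)=0$ throughout. The functions $I_f=\sum_jq_jf(v_j/q_j)$ are then equicontinuous on $\mathcal M$. This is clear for terms with $q_j>0$. At a point with $q_j=0$ we have $v_j=0$ and use $|qf(v/q)|\le\|v\|$. The first assertion follows.

Now let hyperplanes be null, and fix a strictly convex $f_0\in\mathcal F$. Among all $\psi$ with $I_f(\psi)\ge I_f(\varphi)$ for every $f\in\mathcal F$, take one which maximizes $I_{f_0}$.

Let $i\ne j$ be classes of positive mass. The moment vector of $\psi_i$ lies in the convex set
$$\Big\{\int\chi(x)\,(1,x)\,P(dx):\ 0\le\chi\le\psi_i+\psi_j\Big\}\subseteq\mathbb R^{d+1}.$$
If it were an interior point, we could move the two means apart along a line through both, keeping the masses and the common mean fixed. No $I_f$ would decrease, and $I_{f_0}$ would increase. So it is a boundary point, and $\chi=\psi_i$ maximizes $\int\chi\ell\,dP$ for some nonzero affine $\ell$. Since $P(\ell=0)=0$, it follows that $\psi_i\psi_j=0$ almost everywhere. Thus every maximizer is an ordinary partition.

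The moment vector of a maximizer is an extreme point of $\mathcal M$. Otherwise the average of two essentially different randomized partitions would be a maximizer, and such an average is not an ordinary partition. By (5.4) the moment vector is a limit of exposed points. An exposed point is the unique maximizer in $\mathcal M$ of a functional $\sum_j\int\psi_j\ell_j\,dP$ with affine $\ell_j$. It is therefore the moment vector of the segmentation defined by the $\ell_j$. Equicontinuity completes the proof. □

**Proof:** (of the Universality theorem (2.3)) First let $P$ have finite support. Apply Theorem (2.7) to the matrix of Lemma (4.7), and put $R=\Phi D$. Part 2 of that theorem, used for $P$ and for $\nu$, gives
$$PR=P,\qquad\|\nu-\nu R\|_1\le\Lambda\lambda_m .$$
Let $X\to Y'\to Z$ be the chain with transitions $\Phi$ and $D$. Then $Z$ has law $P$, and $E\|Z-E(X|Z)\|=\|\nu-\nu R\|_1$. By Jensen's inequality, for all $f\in\mathcal F$,
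$$Ef(X)=Ef(Z)\le Ef(E(X|Z))+\Lambda\lambda_m\le Ef(E(X|Y'))+\Lambda\lambda_m .\tag{4.9}$$
The last expectation is the $f$-information of $\varphi_j(x)=\Phi(x,j)$. This proves part 1 for finite support.

For part 3, consider a nonempty polytope of Markov matrices $\Phi'$ from $S$ to $\{1,\dots,M\}$ defined by $k$ further linear equations. A vertex has at most $|S|+k$ nonzero entries, so at most $k$ of its rows are not unit vectors. Give each of these rows its own class, and group the others by their label. The resulting partition has size at most $M+k$. By Jensen's inequality it has at least the $f$-information of $\Phi'$, for every $f$.

Prescribing the masses and first moments of $\Phi$ gives $k=(d+1)M$ with no additional loss. Alternatively, prescribe $D\Phi'=D\Phi$, so that $k=M^2$. Then $R'=\Phi'D$ satisfies $RR'=R^2$. Hence $PR'=P$ and
$$\nu-\nu R'=(\nu-\nu R)(\mathrm{Id}+R-R').$$
Thus (4.9) applies to $\Phi'$ with $3\Lambda\lambda_m$ in place of $\Lambda\lambda_m$.

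For general $P$ and $\eta>0$, choose a finite partition $\mathcal A$ such that $X'=E(X|\mathcal A)$ satisfies $E\|X-X'\|\le\eta$. Let $P'$ be the law of $X'$. We have $Ef(X')\le Ef(X)$, and the maxima in (1.3) are 1-Lipschitz. Hence $\lambda_m(P')\le\lambda_m(P)+\eta$.

A randomized or ordinary partition for $P'$, composed with $X'$, is one of the same kind for $P$. It has the same masses and means, so its loss grows by at most $\eta$. Letting $\eta\to0$ proves the inequalities in parts 1 and 3. The remaining assertions follow from Lemma (4.8). □

**Proof:** (of the Sufficiency theorem (2.5)) First let $\Theta$ and the sample space $S$ be finite. Two decision problems with priors $\pi_1,\pi_2$ and losses $W_1,W_2$ can be mixed. Take the prior $\pi=t\pi_1+(1-t)\pi_2$, pairs of actions, and the loss given by
$$\pi(\theta)W(\theta,(a_1,a_2))=t\pi_1(\theta)W_1(\theta,a_1)+(1-t)\pi_2(\theta)W_2(\theta,a_2).$$
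Regrets mix linearly under this operation. By (5.1) there is a $w$ such that observing $Y$ has regret at most $\varepsilon$ in every decision problem.

With $K$ as in (4.6), consider
$$\sum_{\theta,z}\pi(\theta)W(\theta,z)\,(P_\theta K-P_\theta)(z).$$
This is affine in $\gamma$ and linear in the array $\pi W$, which ranges over a compact convex set. For fixed $\pi,W$ its minimum over $\gamma$ is the Bayes risk based on $Y$ minus the risk of the identity rule, and is thus at most $\varepsilon$. The minimax theorem gives one $\gamma$ with $\frac12\|P_\theta K-P_\theta\|_1\le\varepsilon$ for all $\theta$. (This is Le Cam's randomization argument.)

Theorem (2.7) now yields $\frac12\|P_\theta\Phi D-P_\theta\|_1\le\Lambda\varepsilon$ for all $\theta$. Applying a Bayes rule to the output of $D$ shows that $\Phi$ has regret at most $\Lambda\varepsilon$.

In general, let $P_0$ be a dominating probability measure. Fix a finite set $\Theta_0\subseteq\Theta$ and $\eta>0$. Choose a finite partition $\mathcal A$ such that each density $dP_\theta/dP_0$, $\theta\in\Theta_0$, is within $\eta$ in $L^1(P_0)$ of its conditional expectation given $\mathcal A$. Observing only $\mathcal A$ raises every Bayes risk on $\Theta_0$ by at most $\eta$. This applies also to the problem restricted to the at most $m$ actions used by a given partition. So the experiment reduced to $\mathcal A$ satisfies the hypothesis with $\varepsilon+\eta$.

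We obtain a randomized partition of size $M$ whose regret in the original experiment is at most $\Lambda(\varepsilon+\eta)+\eta$ for all problems on $\Theta_0$. The Bayes risk based on $\varphi$ is
$$\sum_j\min_a\sum_\theta\pi(\theta)W(\theta,a)\int\varphi_j\,dP_\theta ,$$
which is weak* continuous on $L^\infty(P_0)^M$. Hence the sets of all such $\varphi$, indexed by $(\Theta_0,\eta)$, are weak* compact and have the finite intersection property. Any member of their intersection proves the theorem. □

**Proof:** (of Theorem (2.4)) Put $T=\lfloor1/(6\alpha)\rfloor$, so that $T\ge2$ and $T\ge1/(12\alpha)$. By (5.4) the graph in Example (3.3) can be chosen with $q<d\le q^{4T+2}$. Let $m=\lceil(d/q)\log T\rceil$ and $k=\lfloor d/(6T)\rfloor$. Discussions (3.4) and (3.5) give $\lambda_m\le6/T\le72\alpha$ and $\delta_k\ge1/6$.

For large $q$ we have $k\ge d/(12T)$ and $m\le(1+\log T)d/q\le d$. Then $m^\alpha\le d^{1/(6T)}\le q^{5/6}$, and
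$$\frac k{m^{1+\alpha}}\ge\frac{q^{1/6}}{12T(1+\log T)} .$$
This exceeds $C_0$ when $q$ is large enough. □

## 5 Appendix: Some standard tools

**(5.1)** The minimax theorem is used for functions which are affine in each of two variables ranging over finite-dimensional compact convex sets. We also use the following variant. If every member of a convex set $\mathcal R\subseteq\mathbb R^k$ has a coordinate at most $\lambda$, then some probability vector $w$ satisfies $w'r\le\lambda$ for all $r\in\mathcal R$. For the proof, separate $\mathcal R$ from $(\lambda,\infty)^k$.

**(5.2)** An integer-valued variable $Z$ with $E|Z|\le b$ has entropy at most $2\log(2b+2)$, and conditioning does not increase entropy. For the bound, compare the law of $Z$ with the weights $1/(4(1+|j|)^2)$, whose sum is less than one, and apply Jensen's inequality.

**(5.3)** A sum $Z$ of independent variables with values in $[0,1]$ satisfies $Ee^{tZ}\le\exp((e^t-1)EZ)$. The choices $t=\pm1$ give
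$$E(Z-3\sigma)^+\le e^{-\sigma}\ \text{ if }EZ\le\sigma,\qquad\Pr(Z<\sigma/8)\le e^{-\sigma/32}\ \text{ if }EZ\ge\sigma/4 .$$

**(5.4)** We use three geometric facts.

1. Every extreme point of a compact convex subset of $\mathbb R^k$ is a limit of exposed points (Straszewicz; see [14], Theorem 18.6).
2. For $q,g\ge3$ there is a $q$-regular graph of girth at least $g$ with at most $q^g$ vertices (Erdős and Sachs, [3]).
3. A finite tree with nonnegative vertex weights has a vertex whose removal leaves components of at most half the total weight. Any vertex minimizing the weighted sum of distances will do.
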